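\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathbf{X}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\tot}{\rightarrowtail}
\newcommand{\ax}[1]{\texttt{#1}}
\newcommand{\lang}[1]{\textbf{#1}}
\newcommand{\sys}[1]{\textsf{#1}}

\title{A Short Completeness Proof for \textit{De Re} Updates}
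\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Tang and Wang axiomatized public announcements and event updates in an epistemic logic with assignment operators. Their results rest on the strong completeness of the static logic, for which they refer to an adaptation of an intricate construction of Wang and Seligman. In this paper, we give a short, self-contained proof of that theorem, over both arbitrary and S5 constant-domain models, for any signature with infinitely many variables. A term denotes its least witness, which removes the need for a quotient. For S5, new witnesses are passed along the edges of a tree. One further induction yields strong completeness of the dynamic systems, once a misprint in one axiom is corrected and the axioms for factual changes are written out.
\end{abstract}

\section{Introduction}

An agent may know that the password is a number without knowing which number it is. The assignment operator expresses this difference without quantifiers: $[x:=a]\K_i(x\approx a)$ stores the actual value of the name $a$ and says that agent $i$ knows $a$ to have that value.

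Cohen, Tang and Wang \cite{CTW} observed that the same operator turns the updates of dynamic epistemic logic into \textit{de re} updates. Their main technical result is a complete axiomatization of the resulting logics over arbitrary and over epistemic (S5) models. The argument eliminates the updates by reduction axioms and then invokes strong completeness of the static logic \cite[Theorem 9]{CTW}. Nearly all the difficulty lies in the latter theorem. Its proof is omitted in \cite{CTW}, where the reader is asked to adapt the proof of Wang and Seligman \cite{WS}.

\subsection{Non-rigid names and constant domains}

In a canonical model, each name needs a variable that witnesses its value. Names are not rigid, so a successor world may need new witnesses, and the witnesses of all the worlds must fit into one domain. In first-order modal logic this is arranged with the Barcan formula (cf.\ \cite{HC}). Its analogue for the assignment of a name is invalid.

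Wang and Seligman \cite[Section 4]{WS} therefore start from a pseudo canonical frame with growing languages. Its accessibility relation requires each new variable to be unequal to all the others. To meet this requirement, their existence lemma searches for an old witness before it creates a new one. They then take a generated subframe, form a quotient of its variables, and prove a truth lemma. Finally, they close the relations to equivalence relations, which calls for a second argument that truth is preserved.

This is the closest earlier proof, and the one with which we compare ours. It also covers knowledge operators indexed by terms, which occur neither in \cite{CTW} nor here. The work was extended to function symbols and varying domains in \cite{WWS}, whose text we did not have at hand. Completeness results for related languages or calculi appear in \cite{Orl,Yang,BS}. Sawasaki \cite{Saw} found that some published systems with non-rigid terms are incomplete, so it is worth having an argument that can be checked in full. \textbf{How much of the construction is really needed?}

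\subsection{Least witnesses and lifting}

Two observations suffice. First, well-order the witnesses so that old ones precede new ones, and let a term denote its \emph{least} witness. A new witness may then be equal to an old one without harm, since it never displaces the old one as a value. Second, when a maximal consistent set is extended to a larger language, any given successor can be extended along with it. In S5 the relations are symmetric, so an extension made at one node of a tree spreads to the whole tree. All worlds then share one language, and the canonical relations are already equivalence relations.

\begin{center}\small
\begin{tabular}{l|l|l}
 & Wang and Seligman & this paper\\ \hline
accessibility & extra condition on new variables & the usual canonical relation\\
witnesses & three-case search & always fresh\\
domain & quotient over a generated subframe & the witnesses themselves\\
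S5 & closure and a preservation argument & lifting along a tree
\end{tabular}
\end{center}

For any signature with infinitely many variables, we give complete proofs of the following results.
\begin{itemize}
\item The two static systems of \cite{CTW} are sound and strongly complete, over arbitrary and epistemic models respectively (Theorems \ref{thm.sound} and \ref{thm.static}). One truth lemma serves both.
\item The same holds for their extensions with public announcements, event models and factual changes (Theorems \ref{thm.dsound} and \ref{thm.dynamic}). The axioms for event models are read with the corrections in Remark \ref{rem.axioms}.
\end{itemize}

The tools are classical. Witnesses go back to Henkin \cite{Henkin}, and least representatives are a familiar substitute for equivalence classes. Canonical models with growing languages appear in \cite{HC}, as does the fact that the symmetry axiom yields the Barcan formula, which suggests our second observation. The tree construction is an instance of the step-by-step method \cite[Section 4.6]{BRV}. Proposition \ref{prop.derived} and the consistency calculation in Lemma \ref{lem.witness} come from \cite{WS} and are reproved here. The reduction method is that of \cite{Plaza,BMS,DHK}, with the assignment axiom of \cite{CTW}. Our contribution is to combine these tools so that the steps in the middle column are no longer needed.

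\paragraph{Structure of the paper} Section \ref{sec.static} treats the static logic. Section \ref{sec.dynamic} treats the three kinds of updates together. Section \ref{sec.future} mentions some further questions.

\section{Epistemic logic with assignments}\label{sec.static}

We first recall the definitions of \cite{CTW} and then prove completeness.

\subsection{Language and semantics}

Fix an infinite set $\Var$ of variables, and sets $\Nm$ of names, $\Ps$ of predicate symbols and $\Ag$ of agents. None of them has to be countable.\footnote{An infinite supply of variables is explicit in \cite{WS} and implicit in the use of fresh variables in \cite{CTW}.}

\begin{definition}[Language of \lang{BELAS}]
For $x\in\Var$, $a\in\Nm$, $P\in\Ps$ and $i\in\Ag$, let
\[
t::=x\mid a\qquad\qquad
\phi::=t\approx t\mid P\vec t\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\mid[x:=t]\phi .
\]
\end{definition}

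We write $\lr{x:=t}$ for $\neg[x:=t]\neg$, and $\top$ for a fixed tautology. In $[x:=t]\phi$, the operator binds $x$ in $\phi$ but not in $t$. The formula $\phi[y/x]$ has $y$ in place of the free occurrences of $x$. It is \emph{admissible} if none of the new occurrences is bound.

\begin{definition}[Models and semantics]
A \emph{model} $\M=\lr{W,D,R,\rho,\eta}$ has non-empty sets $W$ of worlds and $D$ of objects, relations $R_i\subseteq W\times W$, extensions $\rho(P,w)\subseteq D^n$ for $n$-ary $P$, and values $\eta(a,w)\in D$. It is \emph{epistemic} if each $R_i$ is an equivalence relation. For $\sigma:\Var\to D$, put $\sigma_w(x)=\sigma(x)$ and $\sigma_w(a)=\eta(a,w)$. The Boolean clauses are standard, and
\[
\begin{array}{lcl}
\hline
\M,w,\sigma\vDash t\approx t' &\Leftrightarrow& \sigma_w(t)=\sigma_w(t')\\
\M,w,\sigma\vDash Pt_1\dots t_n &\Leftrightarrow& (\sigma_w(t_1),\dots,\sigma_w(t_n))\in\rho(P,w)\\
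\M,w,\sigma\vDash \K_i\phi &\Leftrightarrow& \M,v,\sigma\vDash\phi\text{ whenever }wR_iv\\
\M,w,\sigma\vDash [x:=t]\phi &\Leftrightarrow& \M,w,\sigma[x\mapsto\sigma_w(t)]\vDash\phi\\
\hline
\end{array}
\]
\end{definition}

The usual inductions on $\phi$ give the coincidence and substitution properties:
\begin{itemize}
\item[(C)] The truth of $\phi$ depends on $\sigma$ only through the free variables of $\phi$.
\item[(S)] If $\phi[y/x]$ is admissible, then $\M,w,\sigma\vDash\phi[y/x]$ iff $\M,w,\sigma[x\mapsto\sigma(y)]\vDash\phi$.
\end{itemize}

\subsection{Axiomatization}

The system \sys{SBELAS} has the following axioms and rules, in which $x$ and $y$ are variables.
\begin{center}
\begin{tabular}{ll}
\hline
\ax{TAUT} & propositional tautologies\\
\ax{DISTK} & $\K_i(\phi\to\psi)\to(\K_i\phi\to\K_i\psi)$\\
\ax{ID} & $t\approx t$\\
\ax{SYM} & $t\approx t'\lra t'\approx t$\\
\ax{TRANS} & $t\approx t'\land t'\approx t''\to t\approx t''$\\
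\ax{SUBAS} & $t\approx t'\to([x:=t]\phi\lra[x:=t']\phi)$\\
\ax{SUBP} & $\bigwedge_k t_k\approx t'_k\to(Pt_1\dots t_n\lra Pt'_1\dots t'_n)$\\
\ax{RIGIDP} & $x\approx y\to\K_i\,x\approx y$\\
\ax{RIGIDN} & $x\not\approx y\to\K_i\,x\not\approx y$\\
\ax{KAS} & $[x:=t](\phi\to\psi)\to([x:=t]\phi\to[x:=t]\psi)$\\
\ax{DETAS} & $\lr{x:=t}\phi\to[x:=t]\phi$\\
\ax{DAS} & $\lr{x:=t}\top$\\
\ax{EFAS} & $[x:=t]x\approx t$\\
\ax{SUB2AS} & $\phi[y/x]\to[x:=y]\phi$, for admissible $\phi[y/x]$\\
\hline
\ax{MP} & from $\phi$ and $\phi\to\psi$ infer $\psi$\\
\ax{NECK} & from $\phi$ infer $\K_i\phi$\\
\ax{NECAS} & from $\phi\to\psi$ infer $\phi\to[x:=t]\psi$, for $x$ not free in $\phi$\\
\hline
\end{tabular}
\end{center}
The system \sys{SBELAS5} adds \ax{T}: $\K_i\phi\to\phi$, \ax{4}: $\K_i\phi\to\K_i\K_i\phi$, and \ax{5}: $\neg\K_i\phi\to\K_i\neg\K_i\phi$.

A set is \emph{consistent} if no finite conjunction of its members is refutable. A system is \emph{strongly complete} over a class of models if every consistent set is satisfied at some world, under some assignment, in a model of that class.

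\begin{theorem}[Soundness]\label{thm.sound}
The theorems of \sys{SBELAS} are valid in all models, and those of \sys{SBELAS5} are valid in all epistemic models.
\end{theorem}
\begin{proof}
\ax{SUB2AS} is valid by (S), and \ax{NECAS} preserves validity in a model by (C). The other axioms and rules are immediate from the truth conditions.
\end{proof}

\begin{proposition}\label{prop.derived}
In both systems $[x:=t]$ is a normal modality, and the following are derivable:
\begin{gather}
[x:=t]\neg\phi\to\neg[x:=t]\phi,\label{eq.D}\\
y\approx t\to([x:=t]\phi\lra\phi[y/x])\qquad\text{for admissible }\phi[y/x].\label{eq.beta}
\end{gather}
\end{proposition}
\begin{proof}
If $\vdash\phi$, apply \ax{NECAS} to $z\approx z\to\phi$ with $z\neq x$ to get $\vdash[x:=t]\phi$. Together with \ax{KAS}, this is normality. Hence $[x:=t]\neg\phi$ and $[x:=t]\phi$ jointly imply $[x:=t]\neg\top$, whose negation is \ax{DAS}. This proves \eqref{eq.D}. Now \ax{SUB2AS} for $\phi$ and for $\neg\phi$, together with \eqref{eq.D}, gives $[x:=y]\phi\lra\phi[y/x]$. Then \ax{SUBAS} gives \eqref{eq.beta}.
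\end{proof}

\subsection{Completeness}

Work in either system. Let $\kappa$ be the cardinality of \lang{BELAS}. For a countable language $\kappa=\omega$, and all the ordinals below $\kappa$ are just natural numbers.

For each $\alpha<\kappa$ and $t\in\Var\cup\Nm$, add a new variable $c^\alpha_t$, called a \emph{parameter of index} $\alpha$. Well-order the set $C$ of parameters so that \emph{smaller indices come first}. Derivations may now use the parameters like any other variables. This makes no consistent set of old formulas inconsistent, because the finitely many parameters in a derivation can be renamed to distinct unused members of $\Var$. Theorem \ref{thm.sound} and Proposition \ref{prop.derived} apply to the enlarged language too.

For $\alpha\le\kappa$, let $L_\alpha$ consist of the formulas whose parameters all have index below $\alpha$ and whose operators $[x:=t]$ all have $x\in\Var$. Thus $L_0$ is \lang{BELAS}, and $L_\lambda=\bigcup_{\alpha<\lambda}L_\alpha$ for limit $\lambda$. Parameters are never bound in these formulas, so substituting a parameter is always admissible.

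\begin{definition}[States]
An \emph{MCS of level} $\alpha$ is a maximal consistent subset of $L_\alpha$. It is a \emph{state} if, for each $t\in\Var\cup\Nm$, it contains $c\approx t$ for some parameter $c$. For MCSs of any levels, put
\[
\Delta R_i\Theta\iff\{\phi\mid\K_i\phi\in\Delta\}\subseteq\Theta .
\]
A non-empty set $W$ of states is \emph{full} if, whenever $\neg\K_i\phi\in\Delta\in W$, there is a $\Theta\in W$ with $\Delta R_i\Theta$ and $\neg\phi\in\Theta$.
\end{definition}

We first turn any full set into a model. Let $\Delta$ be a state and $t$ a term of its language. Define
\[
|t|_\Delta=\text{the least parameter $c$ such that }c\approx t\in\Delta .
\]
Such a $c$ exists by the definition of a state, or by \ax{ID} if $t$ is itself a parameter.

\begin{lemma}[Rigidity]\label{lem.rigid}
Let $\Delta,\Theta$ be states with $\Delta R_i\Theta$. Every variable $y$ of the language of $\Delta$, parameter or not, belongs to the language of $\Theta$, and $|y|_\Theta=|y|_\Delta$.
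\end{lemma}
\begin{proof}
Let $\Delta$ have level $\alpha$. For each parameter $c$ of index below $\alpha$, one of $c\approx y$ and $c\not\approx y$ lies in $\Delta$. By \ax{RIGIDP} or \ax{RIGIDN}, the same formula lies in $\Theta$. These parameters form an initial segment of $C$ that contains $|y|_\Delta$, so the least witness is unchanged.
\end{proof}

For a full set $W$, let $\M_W=\lr{W,C,R,\rho,\eta}$, with the relations $R_i$ restricted to $W$ and
\[
\rho(P,\Delta)=\{\vec c\mid P\vec c\in\Delta\},\qquad \eta(a,\Delta)=|a|_\Delta .
\]
Let $\sigma^\Delta$ send each variable $y$ of the language of $\Delta$ to $|y|_\Delta$, and each remaining parameter to itself.

\begin{lemma}[Truth]\label{lem.truth}
If $W$ is full, $\Delta\in W$ has level $\alpha$, and $\phi\in L_\alpha$, then
\[
\M_W,\Delta,\sigma^\Delta\vDash\phi\iff\phi\in\Delta .
\]
\end{lemma}
\begin{proof}
We use induction on the number of connectives and operators in $\phi$, for all $\Delta$ at once. The Boolean cases are standard.

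\emph{Atoms.} Each term $t$ of $L_\alpha$ has value $|t|_\Delta$ at $\Delta$ under $\sigma^\Delta$, and $|t|_\Delta\approx t\in\Delta$. By \ax{SYM} and \ax{TRANS}, $t\approx t'\in\Delta$ iff $|t|_\Delta=|t'|_\Delta$. By \ax{SUBP}, $Pt_1\dots t_n\in\Delta$ iff $P|t_1|_\Delta\dots|t_n|_\Delta\in\Delta$.

\emph{The case $[x:=t]\psi$.} Let $c=|t|_\Delta$. The equation $c\approx t$ lies in $\Delta$, so it is true at $\Delta,\sigma^\Delta$ by the atomic case. By \eqref{eq.beta} and soundness, $[x:=t]\psi\lra\psi[c/x]$ also both lies in $\Delta$ and is true there. Apply the induction hypothesis to $\psi[c/x]$.

\emph{The case $\K_i\psi$.} Suppose $\Theta\in W$ and $\Delta R_i\Theta$. By Lemma \ref{lem.rigid}, $\psi$ is in the language of $\Theta$, and $\sigma^\Delta$ and $\sigma^\Theta$ agree on its variables. By (C) and the induction hypothesis, $\M_W,\Theta,\sigma^\Delta\vDash\psi$ iff $\psi\in\Theta$. So $\K_i\psi$ is true at $\Delta,\sigma^\Delta$ iff $\psi$ lies in every such $\Theta$. By the definition of $R_i$ and fullness, this holds iff $\K_i\psi\in\Delta$.
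\end{proof}

It remains to find full sets. We use two extension lemmas.

\begin{lemma}[Witnesses]\label{lem.witness}
For $\alpha<\kappa$, every consistent $\Sigma\subseteq L_\alpha$ extends to a state of level $\alpha+1$.
\end{lemma}
\begin{proof}
If $\chi$ is consistent and $c$ does not occur in $\chi$, then $\chi\land c\approx t$ is consistent. Otherwise \ax{NECAS} gives $\vdash\chi\to[c:=t]c\not\approx t$, and then \eqref{eq.D} and \ax{EFAS} give $\vdash\neg\chi$. Adding one equation at a time, we see that every finite subset of $\Sigma\cup\{c^\alpha_t\approx t\mid t\in\Var\cup\Nm\}$ is consistent. Extend this set to an MCS of level $\alpha+1$ by Lindenbaum's lemma.
\end{proof}

\begin{lemma}[Existence and lifting]\label{lem.lift}
Let $\Delta$ be an MCS of level $\alpha<\kappa$.
\begin{itemize}
\item[(a)] If $\neg\K_i\phi\in\Delta$, there is an MCS $\Theta$ of level $\alpha$ with $\Delta R_i\Theta$ and $\neg\phi\in\Theta$.
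\item[(b)] Let $\Theta$ be an MCS of level $\alpha$ with $\Delta R_i\Theta$. For every MCS $\Delta'\supseteq\Delta$ of level $\alpha+1$, there is an MCS $\Theta'\supseteq\Theta$ of level $\alpha+1$ with $\Delta'R_i\Theta'$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $\{\psi\mid\K_i\psi\in\Delta\}\cup\{\neg\phi\}$ were inconsistent, normality of $\K_i$ would give $\K_i\phi\in\Delta$.

(b) If $\{\psi\mid\K_i\psi\in\Delta'\}\cup\Theta$ were inconsistent, normality would give $\K_i\neg\theta\in\Delta'$ for some $\theta\in\Theta$. This formula lies in $\Delta'\cap L_\alpha=\Delta$. Hence $\neg\theta\in\Theta$, which is impossible.

In each case, extend the consistent set to an MCS of the stated level.
\end{proof}

\begin{theorem}\label{thm.static}
With $\Var$ infinite, strong completeness holds for \sys{SBELAS} over all models and for \sys{SBELAS5} over epistemic models.
\end{theorem}
\begin{proof}
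Let $\Gamma\subseteq L_0$ be consistent. By Lemma \ref{lem.witness}, it extends to a state $\Gamma^+$ of level $1$. By Lemma \ref{lem.truth}, it suffices to find a full set $W$ with a member that includes $\Gamma^+$. In the second case, $\M_W$ must also be epistemic.

\medskip\noindent\textbf{(Case I: \sys{SBELAS})} Take all states of level below $\kappa$. This set is full by Lemma \ref{lem.lift}(a) followed by Lemma \ref{lem.witness}.

\medskip\noindent\textbf{(Case II: \sys{SBELAS5})} As in propositional modal logic, \ax{T}, \ax{4} and \ax{5} make each $R_i$ an equivalence relation on the MCSs of any one level. So it suffices to find such a $W$ whose members all have the same level. We may assume that $\Ag\neq\emptyset$, since otherwise $\{\Gamma^+\}$ is full.

List all the triples in $\kappa\times\Ag\times L_\kappa$ as $(p_\alpha,i_\alpha,\phi_\alpha)$, for $0<\alpha<\kappa$, so that $p_\alpha<\alpha$ and $\phi_\alpha\in L_\alpha$.\footnote{There are $\kappa$ triples, and each meets the two constraints at all sufficiently large $\alpha<\kappa$. List each triple $\kappa$ times, and replace the entries that violate a constraint by $(0,i,\top)$ for a fixed agent $i$.} Join each $\alpha>0$ to $p_\alpha$ by an undirected edge labelled $i_\alpha$. Every non-zero node has exactly one smaller neighbour, and descending reaches $0$ in finitely many steps. Hence the nodes up to any given $\alpha$ form a tree.

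At stage $\alpha$, for $1\le\alpha\le\kappa$, we give each node $\beta<\alpha$ a state $\Delta^\alpha_\beta$ of level $\alpha$. It will include the states given to $\beta$ at earlier stages, and for $\beta>0$ it will satisfy
\begin{equation}\label{eq.edge}
\Delta^\alpha_{p_\beta}\,R_{i_\beta}\,\Delta^\alpha_\beta
\qquad\text{and}\qquad
\bigl(\K_{i_\beta}\phi_\beta\in\Delta^\alpha_{p_\beta}\ \text{ or }\ \neg\phi_\beta\in\Delta^\alpha_\beta\bigr).
\end{equation}
The second condition survives any enlargement of the sets.

Start with $\Delta^1_0=\Gamma^+$. At a limit stage, take the union of the earlier states at each node. These unions are states of the right level and satisfy \eqref{eq.edge}, because every formula of the limit language is decided at an earlier stage.

To pass from $\alpha$ to $\alpha+1$, first give the new node $\alpha$ an MCS $\Delta^\alpha_\alpha$ of level $\alpha$ that satisfies \eqref{eq.edge} with $\beta=\alpha$. If $\K_{i_\alpha}\phi_\alpha\in\Delta^\alpha_{p_\alpha}$, then $\Delta^\alpha_{p_\alpha}$ itself will do, by reflexivity. Otherwise use Lemma \ref{lem.lift}(a). Extend $\Delta^\alpha_\alpha$ to a state $\Delta^{\alpha+1}_\alpha$ by Lemma \ref{lem.witness}.

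Now treat the nodes $\beta<\alpha$ in order of their distance from $\alpha$ in the tree. Each has exactly one neighbour $\gamma$ closer to $\alpha$. If their edge has label $i$, then $\Delta^\alpha_\gamma R_i\Delta^\alpha_\beta$ by \eqref{eq.edge} and symmetry. Lemma \ref{lem.lift}(b) gives an MCS $\Delta^{\alpha+1}_\beta\supseteq\Delta^\alpha_\beta$ of level $\alpha+1$ with $\Delta^{\alpha+1}_\gamma R_i\Delta^{\alpha+1}_\beta$. It is a state because it extends one. This treats every edge exactly once, so by symmetry \eqref{eq.edge} holds at stage $\alpha+1$.

Finally, let $W=\{\Delta^\kappa_\beta\mid\beta<\kappa\}$. Then $\Gamma^+\subseteq\Delta^\kappa_0$. If $\neg\K_i\phi\in\Delta^\kappa_\gamma$, choose $\beta$ with $(p_\beta,i_\beta,\phi_\beta)=(\gamma,i,\phi)$. By \eqref{eq.edge}, $\Delta^\kappa_\gamma R_i\Delta^\kappa_\beta$ and $\neg\phi\in\Delta^\kappa_\beta$. So $W$ is full.
\end{proof}

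\begin{remark}
The proof never uses \ax{DETAS}. Since that axiom is valid, it is derivable from the rest of \sys{SBELAS}.
\end{remark}

\section{Adding announcements and event models}\label{sec.dynamic}

Announcements and plain event models \cite{Plaza,BMS} are special cases of event models with factual changes (cf.\ \cite{LCC}). One argument therefore covers all three dynamic languages of \cite{CTW}.

\subsection{Language and semantics}

\begin{definition}[Event models]
An \emph{event model} $\E=\lr{E,\tot,\Pre,\Pos}$ has a finite non-empty set $E$, relations ${\tot_i}\subseteq E\times E$, a formula $\Pre(e)$ for each $e\in E$, and a map $\Pos:\Nm\times E\to\Nm$ that moves only finitely many names. Put $a^e=\Pos(a,e)$ and $x^e=x$. For an atom $p$, obtain $p^e$ by replacing each term $t$ by $t^e$.
\end{definition}

The language with factual changes adds the clause $[\E,e]\phi$ to the grammar. Preconditions are previously formed formulas of the same language. The language \lang{DELAS} allows only event models in which $a^e=a$ always holds. The language \lang{PALAS} further requires a single event, related to itself for every agent. In \lang{PALAS} we ignore the identity of that event and write the operator as $[!\psi]$, where $\psi$ is the precondition.

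\begin{definition}[Semantics]
The model $\M\otimes_\sigma\E$ has domain $D$, and its worlds are the pairs $(w,e)$ with $\M,w,\sigma\vDash\Pre(e)$. Agent $i$ relates $(w,e)$ to $(v,f)$ iff $wR_iv$ and $e\tot_if$. At $(w,e)$, the predicate $P$ has extension $\rho(P,w)$ and the name $a$ has value $\eta(a^e,w)$. Put
\[
\M,w,\sigma\vDash[\E,e]\phi\quad\Leftrightarrow\quad
\M,w,\sigma\vDash\Pre(e)\text{ implies }\M\otimes_\sigma\E,(w,e),\sigma\vDash\phi .
\]
\end{definition}

For $[!\psi]$, the updated model is a copy of the restriction of $\M$ to the worlds where $\psi$ holds under $\sigma$, as in \cite{CTW}.

The free variables of $[\E,e]\phi$ are those of $\phi$ and of all the preconditions. Substitution acts on all these formulas, and $\E[z/x]$ denotes its effect on $\E$. Properties (C) and (S) extend to the new languages. In the new inductive case, the hypothesis for the preconditions shows that the two sides use the same updated model, and the hypothesis for $\phi$ applies in that model.

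\begin{definition}[Composition]
The event model $\E\circ\E'$ has events $E\times E'$ and the componentwise relations. The event $(e,e')$ has precondition $\Pre(e)\land[\E,e]\Pre'(e')$ and sends the name $a$ to $\Pos(\Pos'(a,e'),e)$.
\end{definition}

The event models of each of the three languages are closed under composition and substitution. This remains so if we allow only event models whose relations are equivalence relations. Everything below holds with or without that restriction.

\subsection{Axiomatization}

For each language, let the axioms and rules of \sys{SBELAS} or \sys{SBELAS5} range over its formulas, and add the following.
\begin{center}
\begin{tabular}{ll}
\hline
\ax{UATOM} & $[\E,e]p\lra(\Pre(e)\to p^e)$, for atomic $p$\\
\ax{UNEG} & $[\E,e]\neg\phi\lra(\Pre(e)\to\neg[\E,e]\phi)$\\
\ax{UCON} & $[\E,e](\phi\land\psi)\lra([\E,e]\phi\land[\E,e]\psi)$\\
\ax{UK} & $[\E,e]\K_i\phi\lra(\Pre(e)\to\bigwedge_{e\tot_if}\K_i[\E,f]\phi)$\\
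\ax{UCOM} & $[\E,e][\E',e']\phi\lra[\E\circ\E',(e,e')]\phi$\\
\ax{UASSI} & $[\E,e][x:=t]\phi\lra[z:=x][x:=t^e][\E[z/x],e]\phi$,\\
 & for $z$ not occurring in $t$, $\phi$ or any precondition of $\E$\\
\hline
\end{tabular}
\end{center}
We call the six resulting systems the \emph{dynamic systems}. For \lang{PALAS} they are \sys{SPALAS} and \sys{SPALAS5},\footnote{For announcements, \cite{CTW} also requires $z\neq x$. Our soundness proof allows $z=x$, and our completeness proof uses only $z\neq x$, so both conventions are covered.} and for \lang{DELAS} they are \sys{SDELAS} and \sys{SDELAS5}.

\begin{remark}\label{rem.axioms}
In \cite{CTW}, the operator $\K_i$ is missing from the right side of \ax{UK}. This is a misprint: for the announcement of $\top$, the printed axiom would yield $\K_ip\lra p$. For factual changes, \cite{CTW} displays only the new form of \ax{UASSI}. Soundness also requires $p^e$ in \ax{UATOM} and the composition of postconditions given above.
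\end{remark}

\begin{theorem}[Soundness]\label{thm.dsound}
The dynamic systems based on \sys{SBELAS} are sound over all models, and those based on \sys{SBELAS5} are sound over epistemic models.
\end{theorem}
\begin{proof}
The static axioms and rules are handled as in Theorem \ref{thm.sound}. We check that the new axioms hold in every model. The first four restate the definition of the updated model. For \ax{UCOM}, the map $((w,e),e')\mapsto(w,(e,e'))$ is an isomorphism from $(\M\otimes_\sigma\E)\otimes_\sigma\E'$ onto $\M\otimes_\sigma(\E\circ\E')$.

For \ax{UASSI}, fix $\M,w,\sigma$ and let $o=\sigma_w(t^e)$. Since $z\neq t^e$, the two assignments on the right produce $\tau=\sigma[z\mapsto\sigma(x)][x\mapsto o]$. The assignment $\tau[x\mapsto\tau(z)]$ agrees with $\sigma$ except possibly at $z$. By (S) and (C), for all worlds $v$ and events $f$,
\[
\M,v,\tau\vDash\Pre(f)[z/x]\iff\M,v,\sigma\vDash\Pre(f).
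\]
So the two sides of the axiom use the same updated model. If $(w,e)$ is not one of its worlds, both sides are true. Otherwise they evaluate $\phi$ at $(w,e)$, under $\sigma[x\mapsto o]$ and $\tau$ respectively. These assignments differ at most at $z$, so (C) applies.
\end{proof}

The systems have no rule for replacing equivalents inside an update. We therefore reduce from the outside, using composition (cf.\ \cite{WC}).

\begin{proposition}[Reduction]\label{prop.reduce}
In each dynamic system, every formula is provably equivalent to a formula of \lang{BELAS}.
\end{proposition}
\begin{proof}
Call a formula with this property \emph{reducible}. Atoms are reducible. The \emph{static operators} $\neg$, $\land$, $\K_i$ and $[x:=t]$ preserve reducibility, the last two because they are normal.

Define a degree $d$ as follows. Atoms have degree $0$, a static operator takes the maximum of the degrees of its arguments, and
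\[
d([\E,e]\phi)=d(\E)+d(\phi),\qquad\text{where }d(\E)=1+\max_{f\in E}d(\Pre(f)).
\]
Directly from the definitions,
\begin{equation}\label{eq.degree}
d(\E[z/x])=d(\E)\qquad\text{and}\qquad d(\E\circ\E')=d(\E)+d(\E').
\end{equation}

Assume that all formulas of degree below $n$ are reducible. A formula of degree $n$ is built by static operators from atoms and formulas $[\E,e]\phi$ of degree at most $n$. We show that the latter are reducible by induction on $\phi$, for all $\E,e$ at once.

Apply the axiom that matches the form of $\phi$, with a wholly fresh $z$ in the case of \ax{UASSI}. Its right side is built by static operators from atoms, from $\Pre(e)$, and from formulas $[\F,f]\psi$ in which $\psi$ is an immediate subformula of $\phi$. The precondition has degree below $n$, so it is reducible. Each $[\F,f]\psi$ has degree at most $n$ by \eqref{eq.degree}, so it is reducible by the inner induction hypothesis.
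\end{proof}

\begin{theorem}\label{thm.dynamic}
Let $\Var$ be infinite, and take the reduction axioms as displayed above. Then \sys{SPALAS}, \sys{SDELAS} and the system with factual changes are strongly complete over all models. Their three S5 versions are strongly complete over epistemic models.
\end{theorem}
\begin{proof}
Let $\Gamma$ be consistent in a dynamic system. By Proposition \ref{prop.reduce}, replace each member by a provably equivalent formula of \lang{BELAS}. The resulting set is consistent in the dynamic system, and hence in its static subsystem. By Theorem \ref{thm.static}, it is satisfied at some $\M,w,\sigma$ with $\M$ in the required class. By Theorem \ref{thm.dsound}, $\Gamma$ is satisfied there too.
\end{proof}

\section{Future directions}\label{sec.future}

The static proof separates two tasks. Lemma \ref{lem.truth} turns any full set of states into a constant-domain model, and the frame conditions matter only in the choice of that set. This suggests some questions that we have not settled here.
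\begin{itemize}
\item Can the same separation shorten the proofs for term-indexed modalities and varying domains in \cite{WS,WWS}?
\item Our tree construction uses symmetry. What should replace it for logics of belief such as KD45?
\item Can least witnesses help to prove weak completeness in the presence of common knowledge, where compactness fails?
\end{itemize}

\end{document}
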